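# A Short Proof of the Testability of Identification in Mediation and Dynamic Treatment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber, Kloiber, and Lafférs (2024) show that, under a causal ordering, faithfulness, and instrument relevance, three observable conditional independencies hold exactly when a treatment and a mediator are exogenous and their instruments are valid. We give a shorter proof of this theorem under the same assumptions. One lemma, proved by cutting and joining walks in the causal graph, handles all three independencies in both directions, and one further observation links the two stages. The argument also shows that two of the authors' three diagnostic implications are equivalences, and it yields the graphical forms of their other two theorems.

*JEL Classification:* C12, C21, C26

## 1 Introduction

Mediation analysis and dynamic treatment evaluation both study an outcome that depends on two successive variables, a treatment and a mediator. A jobseeker may, for example, first take an internship and later enter subsidized employment. The effects of such a sequence are commonly identified by assuming that each step is as good as random given the observed past. Huber, Kloiber, and Lafférs (2024), henceforth HKL, show that this assumption can be tested, jointly with instrument validity, when each step has a suspected instrument. Their Theorem 1 states that the identifying assumptions are equivalent to three conditional independencies among observed variables.

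HKL translate the theorem into a statement about d-separation and establish it in two ways. Their analytical proof consists of nine arguments by contradiction, six of which branch into a total of eighteen cases. Their computational proof enumerates $2^{20}$ graphs, with the covariates left implicit. We know of no other proof of the theorem.

This paper starts from the same translation and needs two steps. First, each testable implication says that the response is separated from an instrument and its treatment together, once the arrows leaving that treatment are deleted. This is a single lemma, used three times. Second, when the mediator is separated from the treatment and its instrument, no open walk from them reaches the mediator, so deleting the arrows that leave it changes nothing. The proof takes less than a page and allows any number of covariates, instruments, and unobserved variables.

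The ingredients have a history. Our lemma is essentially the graphical form of the single-treatment result of Huber and Kueck (2022, Theorem 1), which we prove rather than invoke. Its mechanism is that conditioning on a treatment joins the first stage to any open back-door path. This idea underlies the covariate selection rule of Entner, Hoyer, and Spirtes (2013) and the related results of Shah, Shanmugam, and Ahuja (2021) and Hartwig, Tilling, and Davey Smith (2024). It is closely related to the weak transitivity of d-separation (Pearl, 1988). The use of walks in place of paths follows Shachter (1998) and Koster (2002); see also Forré (2021). What we add is the reduction of the whole two-stage theorem to these two steps.

Section 2 states the assumptions and the theorem. Section 3 considers larger sets of control variables, and Section 4 concludes. Appendix A.1 contains the proof of the theorem. Appendix A.2 treats the modifications, and Appendix A.3 supplies proofs of standard background facts.

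## 2 Assumptions and implications with pre-treatment controls

Let $D$ be the treatment, $M$ the mediator, $Y$ the outcome, $X$ the covariates, and $Z_1$ and $Z_2$ the suspected instruments for $D$ and $M$. Potential mediators and outcomes are written $M(d)$ and $Y(d,m)$.

We use the framework in which HKL assert the exact equivalence, a nonparametric structural equation model with independent errors. Its graph $G$ is finite, directed, and acyclic, and may contain unobserved variables. Here $D$, $M$, and $Y$ are vertices, while $X$, $Z_1$, and $Z_2$ are sets of vertices, all mutually disjoint. We keep HKL's numbering. Their Assumptions 2 and 3 concern common support and are not hypotheses of the theorem.

**Assumption 1 (Causal structure and faithfulness).** No directed path in $G$ leads from a later to an earlier entry of the list
$$X\cup Z_1,\quad D,\quad Z_2,\quad M,\quad Y.$$
Conditional independence, of observed or potential variables, holds only if the corresponding d-separation holds (see Table 1).

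The next two assumptions make the instruments relevant.

**Assumption 4 (First stage for the treatment).** $D\not\perp\!\!\!\perp Z_1\mid X=x$ for all $x$.

**Assumption 5 (First stage for the mediator).** $M\not\perp\!\!\!\perp Z_2\mid D=d,X=x$ for all $d,x$.

The remaining assumptions are the ones to be tested. Each is imposed for all $d$, $d'$, and $m$.

**Assumption 6 (Exogenous treatment).** (a) $Y(d,m)\perp\!\!\!\perp D\mid X$. (b) $M(d)\perp\!\!\!\perp D\mid X$.

**Assumption 7 (Exogenous mediator).** $Y(d',m)\perp\!\!\!\perp M\mid D=d,X$.

**Assumption 8 (Valid treatment instrument).** (a) $Y(d,m)\perp\!\!\!\perp Z_1\mid X$. (b) $M(d)\perp\!\!\!\perp Z_1\mid X$.

**Assumption 9 (Valid mediator instrument).** $Y(d',m)\perp\!\!\!\perp Z_2\mid D=d,X$.

The testable implications are
$$Y\perp\!\!\!\perp Z_1\mid D,X,\tag{TIa}$$
$$M\perp\!\!\!\perp Z_1\mid D,X,\tag{TIb}$$
$$Y\perp\!\!\!\perp Z_2\mid D,M,X.\tag{TIc}$$

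Write $A\perp_H B\mid C$ if $C$ d-separates $A$ from $B$ in a graph $H$. Let $G_S$ be $G$ without the arrows that leave vertices of $S$, and abbreviate $G_{\{D\}}$ and $G_{\{D,M\}}$ to $G_D$ and $G_{DM}$.

Table 1 gives the translation from which HKL's proofs begin (their Appendix A.1, based on Richardson and Robins, 2013). Each independence implies its graphical form by the faithfulness in Assumption 1. The converse is the Markov property, which we spell out in Appendix A.3, including the case $d'\neq d$. By the Markov property, Assumptions 4 and 5 also give $D\not\perp_G Z_1\mid X$ and $M\not\perp_G Z_2\mid D,X$.

*Table 1: Graphical forms of the conditions*

| Conditions | Graphical forms, in the same order |
|---|---|
| 6(a) and 8(a) | $Y\perp_{G_{DM}}D\mid X$ and $Y\perp_{G_{DM}}Z_1\mid X$ |
| 6(b) and 8(b) | $M\perp_{G_D}D\mid X$ and $M\perp_{G_D}Z_1\mid X$ |
| 7 and 9 | $Y\perp_{G_{DM}}M\mid D,X$ and $Y\perp_{G_{DM}}Z_2\mid D,X$ |
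| (TIa) | $Y\perp_G Z_1\mid D,X$ |
| (TIb) | $M\perp_G Z_1\mid D,X$ |
| (TIc) | $Y\perp_G Z_2\mid D,M,X$ |

**Theorem 1 (HKL).** *Under Assumptions 1, 4, and 5,*
$$\text{Assumptions 6, 7, 8, 9}\iff\text{(TIa), (TIb), (TIc)}.$$

The proof, in Appendix A.1, also determines what each implication tests.

**Corollary 1 (Diagnostic decomposition).** *Under Assumptions 1, 4, and 5,*
$$\text{(TIa)}\implies\text{6(a), 8(a)},\qquad \text{(TIb)}\iff\text{6(b), 8(b)},\qquad \text{(TIc)}\iff\text{7, 9}.$$
*The first implication is an equivalence whenever (TIb) holds.*

HKL's Corollary 1 gives the three implications from left to right. The converses are what permit attributing a rejection to a particular pair of assumptions.

The proviso on (TIb) cannot be dropped. Consider the graph with arrows $Z_1\to D\to M\to Y$ and $Z_1\to M\leftarrow Z_2$. The outcome is isolated in $G_{DM}$, so 6(a) and 8(a) hold, but the path $Z_1\to M\to Y$ violates (TIa).

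## 3 Modifications with further control variables

HKL also consider controls that the treatment may affect. In this section we read every condition as a statement about d-separation, as HKL do in their proofs, and we claim the results in that form only.

First, let 6m, 8m, (TIam), and (TIbm) be the graphical forms of 6, 8, (TIa), and (TIb) with $Z_2$ added to the conditioning set. Let (TId) be $Y\perp_G Z_1\mid D,M,X$.

**Theorem 2 (HKL, graphical form).** *Under Assumptions 1, 4, and 5,*
$$\text{6m, 7, 8m, 9}\iff\text{(TIam), (TIbm), (TIc)}\iff\text{(TIbm), (TIc), (TId)}.$$

Second, let $W$ be a further set of covariates, and let Assumption 1m add to Assumption 1 that $W$ contains no descendant of $M$. Let 5m, 7m, 9m, and (TIe) be the graphical forms of 5, 7, 9, and (TIc) with $W$ added to the conditioning set.

**Theorem 3 (HKL, graphical form).** *Under Assumptions 1m, 4, and 5m,*
$$\text{6, 7m, 8, 9m}\iff\text{(TIa), (TIb), (TIe)}.$$

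Both theorems follow from small changes to the proof of Theorem 1, given in Appendix A.2.

## 4 Conclusion

The three testable implications of HKL are instances of one single-treatment equivalence. Two of them match a pair of identifying assumptions exactly. The remaining one, (TIa), concerns the outcome when only the treatment is set, and (TIb) makes it irrelevant whether the mediator is set as well. This is the only point at which the two stages interact.

## A Appendix

### A.1 Proof of the main result

A *walk* follows edges in either direction and may repeat vertices and edges. An interior visit to a vertex is a *collider* if both adjacent arrows point into it. A walk is *open given $C$* if its colliders lie in $C$ and its other interior visits lie outside $C$.

We use the standard walk form of d-separation: for disjoint sets $A$, $B$, and $C$, we have $A\perp_H B\mid C$ if and only if no walk in $H$ from $A$ to $B$ is open given $C$ (Shachter, 1998; Koster, 2002; see Appendix A.3).

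**Lemma 1.** *Let $\{R\}$, $\{T\}$, $Z$, and $C$ be disjoint sets of vertices, and let $T\in S\subseteq C\cup\{T\}$. Suppose that $T\not\perp_G Z\mid C$ and that $Z\cup C$ contains no descendant of $T$. Then*
$$R\perp_G Z\mid C\cup\{T\}\iff R\perp_{G_S}Z\cup\{T\}\mid C.$$

*Proof.* We turn a walk violating either side into a walk violating the other.

Take a walk from $R$ to $Z$ that is open in $G$ given $C\cup\{T\}$. It meets $S$ only at colliders, so it lies in $G_S$. Stop it at its first visit to $Z\cup\{T\}$. The result has no interior visit to $T$ and is therefore open given $C$.

Conversely, take a walk $\pi$ from $R$ to $Z\cup\{T\}$ that is open in $G_S$ given $C$, and stop it at its first visit to that set. It is then also open in $G$ given $C\cup\{T\}$, so we are done if it ends in $Z$. Otherwise it ends with an arrow into $T$, because no arrow leaves $T$ in $G_S$.

By hypothesis, some walk $\rho$ from $Z$ to $T$ is open in $G$ given $C$. Stop it at its first visit to $T$. It too ends with an arrow into $T$. If it did not, retracing $\rho$ from $T$ for as long as the arrows point away from $T$ would lead to a collider or to the start of $\rho$, giving a descendant of $T$ in $C\cup Z$. Hence $\pi$ followed by the reverse of $\rho$ visits $T$ exactly once, as a collider. This walk from $R$ to $Z$ is open in $G$ given $C\cup\{T\}$. ∎

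*Proof of Theorem 1 and Corollary 1.* Apply Lemma 1 twice with $(T,Z,C,S)=(D,Z_1,X,\{D\})$, for $R=Y$ and $R=M$. Apply it once more with $(T,Z,C,S)=(M,Z_2,X\cup\{D\},\{D,M\})$, for $R=Y$. Assumptions 1, 4, and 5 supply its hypotheses. With Table 1, we obtain
$$\text{(TIa)}\iff Y\perp_{G_D}Z_1\cup\{D\}\mid X,\tag{A.1}$$
$$\text{(TIb)}\iff M\perp_{G_D}Z_1\cup\{D\}\mid X\iff\text{6(b), 8(b)},\tag{A.2}$$
$$\text{(TIc)}\iff Y\perp_{G_{DM}}Z_2\cup\{M\}\mid D,X\iff\text{7, 9}.\tag{A.3}$$

Assumptions 6(a) and 8(a) state the separation in (A.1) for the subgraph $G_{DM}$, so (TIa) implies them.

For the converse, suppose that the conditions in (A.2) hold, as they do on either side of the theorem. Then a walk in $G_D$ that starts in $Z_1\cup\{D\}$ and is open given $X$ never visits $M$. It therefore lies in $G_{DM}$, and under 6(a) and 8(a) it cannot end at $Y$. By (A.1), this gives (TIa). ∎

### A.2 Proofs of the modifications

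*Proof of Theorem 2.* The set $Z_2$ may contain descendants of $D$. However, the relevance and descendant hypotheses of Lemma 1 served only to produce the walk $\rho$, so it suffices to find such a walk for $C=X\cup Z_2$.

Take the walk $\rho$ from $Z_1$ to $D$ obtained for $C=X$. From any of its vertices, following arrows along $\rho$ leads to a collider or an endpoint, and thus into $X\cup Z_1\cup\{D\}$. By Assumption 1, $\rho$ therefore avoids $Z_2$ and stays open given $X\cup Z_2$. The proof of Theorem 1 now gives the first equivalence, with $X\cup Z_2$ in place of $X$ everywhere except in the third application of the lemma.

For the second equivalence, assume (TIbm) and (TIc). Consider a walk from $Z_1$ to $Y$ that is open in $G$ given $D,Z_2,X$. It avoids $M$ by (TIbm). It also avoids $Z_2$, since otherwise the part from its last visit to $Z_2$ onward would violate (TIc). It is thus open given $D,M,X$, which shows that (TId) implies (TIam). Exchanging $(Z_1,M)$ with $(Y,Z_2)$ swaps (TIbm) with (TIc) and gives the converse. ∎

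*Proof of Theorem 3.* In the proof of Theorem 1, add $W$ to $C$ in the third application of Lemma 1. Assumptions 1m and 5m supply the hypotheses. ∎

### A.3 Standard background

The following two facts are included for completeness.

**Walks and paths.** In the usual definition, a path d-connects its endpoints given $C$ if its non-colliders lie outside $C$ and each collider lies in $C$ or has a descendant there. Call any walk with this property *admissible*.

A d-connecting path becomes an open walk if, at each collider outside $C$, we insert a round trip along a shortest directed path to $C$.

Conversely, every open walk is admissible. Take a shortest admissible walk between the same endpoints. If a vertex $V$ occurs twice, delete the stretch between the two visits. Only the merged visit needs checking, and only if it is interior.

- If it is a non-collider, so was one of the two original visits, and $V\notin C$.
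- If it is a collider, then either the first visit was a collider, or the deleted stretch starts with an arrow out of $V$ and, by acyclicity, follows arrows to a collider. Either way, $V$ lies in $C$ or has a descendant there.

The shorter walk is thus admissible, contradicting minimality. So the shortest admissible walk is a path.

**From separation to independence in Table 1.** In a recursive structural model with independent errors, d-separation in the graph implies conditional independence (Pearl, 2009, Theorems 1.2.4 and 1.4.1). Applied to $G$, this gives the last three rows of the table.

For each vertex $V$, let $V(d)$, $V(m)$, and $V(d,m)$ be its values when constants replace $D$, $M$, or both on the right-hand sides of the structural equations. The equations for $D$ and $M$ themselves are kept. These systems have graphs $G_D$, $G_M$, and $G_{DM}$. By Assumption 1, they leave $X$, $Z_1$, and $D$ unchanged, which gives the first two rows.

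For the third row we use a version of the twin network of Balke and Pearl (1994). The pairs $(V(m),V(d',m))$ form a recursive system with graph $G_M$ and the same errors. Given $D,X$, separation in $G_{DM}$ is the same as separation in $G_M$, because an open walk meets $D$ only at colliders. At $D$ and $X$ both components of the pair are factual. At $M$ and $Z_2$ the first component is factual, and at $Y$ the second is $Y(d',m)$. The two separations in the third row therefore yield $Y(d',m)\perp\!\!\!\perp M\mid D,X$ and $Y(d',m)\perp\!\!\!\perp Z_2\mid D,X$ for every $d'$ and $m$, which are Assumptions 7 and 9.
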